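\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remarks}{Remarks}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}

\title{Recovering Gaussian Processes from Absolutely Continuous Copula-ARMA Models:\\
Order $(1,1)$ and the Decay Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

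\begin{document}
\maketitle

\begin{abstract}
In the copula-ARMA model of Joe, one sequence of uniform innovations drives both a latent copula Markov process and the observed series. Pappert and Joe showed that Gaussian copulas of orders $(p,q)$ yield certain Gaussian ARMA$(p,p+q-1)$ processes. We ask which Gaussian processes the model yields when its two copulas are only required to be absolutely continuous, so that neither continuity of the densities nor invertibility is imposed. Order $(1,1)$ turns out to reproduce, exactly in law, every stationary Gaussian process with a strictly positive spectral density and autocorrelations $O(k^{-\alpha})$ for some $\alpha>3/2$. This includes all Gaussian ARMA processes without unit roots. In the other direction, if a Gaussian process with bounded spectral density arises at any order, then the Hankel matrix of its autocorrelations is of trace class. Together the two results give a sharp condition on the absolute values of the autocorrelations. In particular, for $\alpha=3/2$ there are processes with strictly positive spectral density that arise at no order.
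\end{abstract}

\noindent\textit{Keywords:} Copula-based time series, Gaussian process, Hankel matrix, Hidden Markov model, Model order

\section{Introduction}

A copula-based time series model specifies the serial dependence of a stationary process separately from its marginal distribution. The basic version is a Markov process of finite order, and several constructions have been proposed to go beyond it. \citet{bladt2022} use infinitely many partial copulas. \citet{pappert2024} passes a moving aggregate (MAG) through a copula autoregression (AR) and then corrects the margin. The construction of \citet[Sect.~3.14]{joe2014} needs only two copulas and has uniform margins automatically. For orders $p,q\ge1$ it reads
\begin{align}
U_t=h(\varepsilon_t,\ldots,\varepsilon_{t-q+1},W_{t-q}),\qquad
W_t=g(\varepsilon_t,W_{t-1},\ldots,W_{t-p}).
\label{eq:model}
\end{align}
Here $g$ and $h$ are the conditional quantile functions of an AR copula $C$ and a MAG copula $K$. The latent process $\{W_t\}$ is the stationary Markov process of order $p$ defined by $C$, and $\varepsilon_t\sim U(0,1)$ is independent of $(W_s,\varepsilon_s)_{s<t}$. The two copulas determine the law of $\{U_t\}$.

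\citet{pappertjoe2026} study which classical models are contained in Eq.~\ref{eq:model}. By their Proposition~1, Gaussian copulas make $\{\Phi^{-1}(U_t)\}$ a Gaussian ARMA$(p,p+q-1)$ process with constrained coefficients. In particular, order $(1,1)$ gives ARMA$(1,1)$. They also design non-standard copulas to match ARCH-type processes, and they ask whether some combination of AR and MA parts yields the Gaussian ARMA processes of all orders.

The purpose of this paper is to find out how far their recovery result extends when the copulas may be chosen freely. Some restriction is needed, because with singular copulas one can store the whole past in the digits of $W_t$ and so obtain every stationary process. We require $C$ and $K$ to be absolutely continuous, as \citet{pappertjoe2026} do when they derive joint distributions and the likelihood. This rules out storing past values, and one might expect a scalar latent process with a transition density to allow little more than ARMA$(1,1)$. The actual limit lies much further out. With $r(k)$ denoting the autocorrelations, our results for absolutely continuous copulas are the following.

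\begin{itemize}
\item[a)] Order $(1,1)$ contains every stationary hidden Markov model with countably many states and with observation densities. It also contains every stationary Markov process of finite order with a continuous transition density (Propositions~\ref{prop:hmm} and~\ref{prop:markov}).
\item[b)] Order $(1,1)$ contains every stationary Gaussian process whose spectral density is bounded away from zero and whose autocorrelations satisfy
\begin{align}
\Sigma(r):=\sum_{n\ge0}2^n\Bigl(\sum_{2^n\le k<2^{n+1}}r(k)^2\Bigr)^{1/2}<\infty
\label{eq:Sigma}
\end{align}
(Proposition~\ref{prop:gauss}). This condition holds if $r(k)=O(k^{-\alpha})$ with $\alpha>3/2$.
\item[c)] If a Gaussian process with bounded spectral density is contained in the model at any order, then the Hankel matrix $(r(i+j))_{i,j\ge0}$ is of trace class (Proposition~\ref{prop:trace}).
\item[d)] As a condition on the numbers $|r(k)|$, Eq.~\ref{eq:Sigma} cannot be weakened. Suppose it fails and $\sum_{k\ge1}|r(k)|<1/2$. Then almost every choice of signs gives a Gaussian process that the model does not contain at any order (Proposition~\ref{prop:sharp}).
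\end{itemize}

The copula densities that we construct are in general discontinuous, and $W_t$ cannot be reconstructed from past observations. Proposition~\ref{prop:role} shows that the second feature is unavoidable in b).

Several ingredients come from other fields. The construction in a) uses addition modulo one to make a Markov chain independent of its own innovations, as in Tsirelson's equation \citep{yor1992}. The hidden states in b) come from the auxiliary variable method of \citet{edwards1988}, combined with a decomposition of densities into dyadic boxes as in \citet{li2017}. An earlier Markov representation of processes with infinite memory, for discrete observations, is due to \citet{berbee1987}. Part c) starts from the classical small set argument; see \citet[Sect.~5.2]{meyn2009} and \citet{kendall2002}. The quantity that it bounds is the common information of \citet{wyner1975}, which \citet{satpathy2015} computed for Gaussian vectors. We know of no earlier version of b)--d), either for Eq.~\ref{eq:model} or for hidden Markov models with countably many states.

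Sect.~\ref{sec:results} states the results and gives examples, and Sect.~\ref{sec:discussion} discusses what remains open. The proofs are collected in Appendix~\ref{app}.

\section{Processes recovered by the copula-ARMA model}
\label{sec:results}

Let $\{Y_t\}_{t\in\Z}$ be stationary with continuous marginal distribution function $F$. We say that $\{Y_t\}$ is \emph{recovered at order $(p,q)$} if there are absolutely continuous copulas $C$ and $K$ for which $\{U_t\}$ in Eq.~\ref{eq:model} has the same law as $\{F(Y_t)\}$. We treat hidden Markov models first, then reduce Gaussian processes to them, and finally turn to processes that cannot be recovered.

\subsection{Relation to Markov and hidden Markov models}

We call $\{Y_t\}$ a \emph{countable hidden Markov model} if there are a stationary Markov chain $\{S_t\}$ on a countable set and Lebesgue densities $e_i$ such that, given the whole chain, the $Y_t$ are independent with densities $e_{S_t}$. Such a model has two independent sources of noise. Eq.~\ref{eq:model} has only one, and for $p=q=1$ it makes $U_t$ and $W_t$ comonotone given $W_{t-1}$. The next proposition shows that this is no obstacle.

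\begin{prop}[Recovering hidden Markov models]
\label{prop:hmm}
Every countable hidden Markov model is recovered at order $(1,1)$. If $\{S_t\}$ is ergodic, the latent process $\{W_t\}$ can be taken ergodic.
\end{prop}

\begin{proof}
See Appendix~\ref{app:hmm}.
\end{proof}

The construction is explicit. Label the states by nonnegative integers, and let $P_{ij}$ be the transition probabilities and $F_i$ the distribution function of $e_i$. For each $i$, partition $[0,1)$ into the intervals $L_{ij}=[l_{ij},l_{ij}+P_{ij})$, where $l_{ij}=\sum_{j'<j}P_{ij'}$. Write $\fr(x)=x-\lfloor x\rfloor$. Before the margins are made uniform, the updating equations are
\begin{align}
Y_t=F^{-1}_{\lfloor X_{t-1}/2\rfloor}(\varepsilon_t),\qquad X_t=m(X_{t-1})+\varepsilon_t,
\label{eq:explicit}
\end{align}
with the piecewise linear map
\begin{align}
m(x)=2j+\frac{\fr(x)-l_{ij}}{P_{ij}}\qquad\text{if }\lfloor x/2\rfloor=i\text{ and }\fr(x)\in L_{ij}.
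\label{eq:m}
\end{align}

A first consequence is that copula autoregressions of any order are special cases of order $(1,1)$, provided their transition densities are continuous.

\begin{prop}[Recovering Markov processes of order $p$]
\label{prop:markov}
Let $\{Y_t\}$ be a stationary Markov process of order $p$ on an open interval, with a transition density that is continuous in all $p+1$ variables. Then $\{Y_t\}$ is a countable hidden Markov model, and hence it is recovered at order $(1,1)$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

\subsection{Relation to Gaussian processes}

From now on, a \emph{Gaussian process} is a stationary Gaussian sequence with mean zero, variance one and a spectral density $f$. For functions of $\omega\in[-\pi,\pi]$, integrals and $L^s$ norms are taken with respect to $\mathrm{d}\omega/2\pi$, and $f$ is normalized by $r(k)=\int f(\omega)\cos(k\omega)$. Let $E_N(f)$ be the $L^1$ distance from $f$ to the cosine polynomials of degree at most $N$.

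\begin{condition}
Conditions on a Gaussian process.
\begin{itemize}
\item[(A)] There are a constant $c$ and cosine polynomials $P_\ell\ge0$ of degree less than $\ell$ such that
\begin{align*}
f=\sum_{\ell\ge1}P_\ell-c\quad\text{a.e.},\qquad\sum_{\ell\ge1}\ell\int P_\ell<\infty .
\end{align*}
\item[(B)] $\Sigma(r)<\infty$, with $\Sigma$ as in Eq.~\ref{eq:Sigma}.
\item[(C)] $\sum_{N\ge2}E_N(f)\log N<\infty$.
\item[(D)] The sequence $r(0),r(1),\ldots$ is convex and summable.
\end{itemize}
\end{condition}

With $c=0$, condition (A) says that the process is a sum of independent Gaussian MA$(\ell-1)$ processes whose variances $v_\ell$ satisfy $\sum_\ell\ell v_\ell<\infty$.

\begin{prop}[Recovering Gaussian processes]
\label{prop:gauss}
Let $\{Y_t\}$ be a Gaussian process whose spectral density is bounded away from zero.
\begin{itemize}
\item[a)] If (A) holds, then $\{Y_t\}$ is a countable hidden Markov model, and it is recovered at order $(1,1)$ with an ergodic latent process.
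\item[b)] Each of (B), (C) and (D) implies (A).
\end{itemize}
\end{prop}

\begin{proof}
See Appendices~\ref{app:gaussa} and~\ref{app:gaussb}.
\end{proof}

\begin{example}[Gaussian ARMA and polynomial decay]
If $r(k)=O(k^{-\alpha})$, the $n$th term of $\Sigma(r)$ is $O(2^{n(3/2-\alpha)})$. So (B) holds for $\alpha>3/2$, and $f$ is then continuous. A Gaussian ARMA$(p,q)$ process whose AR and MA polynomials have no zeros on the unit circle has $f>0$ and geometrically decaying autocorrelations. It is therefore recovered at order $(1,1)$, however large $p$ and $q$ are.
\end{example}

\subsection{Limits of the model}

The following obstruction applies to all orders at once and needs no assumption on the MAG copula.

\begin{prop}[A necessary condition]
\label{prop:trace}
Let $\{Y_t\}$ be a Gaussian process with bounded spectral density. Suppose that $\{\Phi(Y_t)\}$ follows Eq.~\ref{eq:model} for some $p,q\ge1$, an absolutely continuous $C$ and an arbitrary $K$. Then the Hankel matrix $H=(r(i+j))_{i,j\ge0}$ is of trace class.
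\end{prop}

\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

If only the sizes of the autocorrelations are known, the necessary and the sufficient conditions coincide. In the next statement, the assumption $\sum_k a_k<1/2$ ensures that every sequence with $|r(k)|\le a_k$ defines a spectral density that is bounded and bounded away from zero.

\begin{prop}[The sharp size condition]
\label{prop:sharp}
Let $a_1,a_2,\ldots\ge0$ with $\sum_k a_k<1/2$.
\begin{itemize}
\item[a)] If $\Sigma(a)<\infty$, every Gaussian process with $|r(k)|\le a_k$ for $k\ge1$ is recovered at order $(1,1)$.
\item[b)] If $\Sigma(a)=\infty$, let $s_1,s_2,\ldots$ be independent fair signs. For almost every outcome, the Gaussian process with $r(k)=s_ka_k$ for $k\ge1$ is not recovered at any order.
\end{itemize}
For nonincreasing $a_k$, the condition $\Sigma(a)<\infty$ is equivalent to $\sum_k\sqrt{k}\,a_k<\infty$.
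\end{prop}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{example}[The exponent $3/2$]
\label{ex:signs}
Take $a_k=k^{-3/2}/6$, so that $\sum_ka_k<0.44$. The process with $r(k)=a_k$ satisfies (D) and is recovered at order $(1,1)$. For almost all signs, the process with $r(k)=\pm a_k$ is recovered at no order.
\end{example}

\begin{example}[An explicit process outside the model]
\label{ex:lacunary}
Let $r(2^n)=2^{-n-3}$ for $n\ge0$, and let $r(k)=0$ for all other $k\ge1$. Then $1/2\le f\le3/2$. Each polynomial $G_n$ in Eq.~\ref{eq:Gn} has a coefficient equal to $1/32$, so $\|G_n\|_1\ge1/32$ and $H$ is not of trace class. This process is recovered at no order.
\end{example}

\begin{remarks}
On Propositions~\ref{prop:gauss}--\ref{prop:sharp}.
\begin{itemize}
\item[a)] By Peller's theorem, $H$ is of trace class if and only if $\sum_{k\ge0}r(k)z^k$ lies in the Besov class $B^1_1$, that is, if and only if $\sum_NE_N(f)<\infty$; see \citet[Ch.~6 and App.~2]{peller2003}. Thus, for spectral densities bounded away from zero and infinity, the necessary condition and the sufficient condition (C) differ by one factor $\log N$.
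\item[b)] The obstruction is not a failure of mixing. The processes in Examples~\ref{ex:signs} and~\ref{ex:lacunary} have $\sum_kk\,r(k)^2<\infty$ and a continuous positive spectral density, so they are absolutely regular \citep[Ch.~IV]{ibragimov1978}.
\item[c)] By Propositions~\ref{prop:hmm} and~\ref{prop:gauss}, both parts of Proposition~\ref{prop:sharp} remain true if being recovered is replaced by being a countable hidden Markov model.
\end{itemize}
\end{remarks}

The last proposition explains why we assume absolute continuity and a positive spectral density, and why we do not assume invertibility.

\begin{prop}[Role of the assumptions]
\label{prop:role}
\leavevmode
\begin{itemize}
\item[a)] If arbitrary copulas are allowed, every stationary process with uniform margins follows Eq.~\ref{eq:model} with $p=q=1$.
\item[b)] Let $\{\eta_t\}$ be Gaussian white noise and $B$ the backshift operator. If $d\ge p+q$, the standardized version of $(1-B)^d\eta_t$ is not recovered at order $(p,q)$.
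\item[c)] Suppose that a Gaussian process with spectral density bounded away from zero is recovered at order $(1,1)$, and that $W_t$ is a function of $(U_s)_{s\le t}$. Then it is an ARMA$(1,1)$ process.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix~\ref{app:role}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

With Gaussian copulas, the orders in Eq.~\ref{eq:model} bound the ARMA orders of the resulting process. With arbitrary absolutely continuous copulas they do not, since order $(1,1)$ already contains all Gaussian ARMA processes without unit roots. The orders therefore cannot be identified from the observed law unless the copulas are restricted further, for instance by a parametric family or by invertibility.

The model nevertheless has a limit that no increase in order removes. A transition density forces the joint law of the past and the sufficiently distant future to have an independent component. For a Gaussian process, this bounds the sum of the canonical correlations between them. For autocorrelations of polynomial size and unknown signs, the limit is reached exactly at the exponent $3/2$.

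Two questions are left open. We have not characterized the recoverable spectral densities completely: a logarithm separates (C) from the trace class condition, and we do not know whether (A) is necessary. We also do not know how much of Proposition~\ref{prop:gauss} survives if the copula densities must be continuous and positive. Finally, our representations describe the range of the model and are not proposed as a means of estimation.

\appendix
\section{Proofs}
\label{app}

We write $x_{a:b}=(x_a,\ldots,x_b)$. For a matrix, $\ntr{\cdot}$ is the sum of the singular values and $\nF{\cdot}$ is the Frobenius norm.

\subsection{Proof of Proposition~\ref{prop:hmm}}
\label{app:hmm}

We build a stationary solution of Eq.~\ref{eq:explicit} in which the innovations are independent of the hidden chain. Let $\{\xi_t\}$ be i.i.d.\ $U(0,1)$ and independent of $\{S_t\}$. Put
\begin{align*}
\sigma_t=l_{S_{t+1}S_{t+2}}+P_{S_{t+1}S_{t+2}}\,\xi_t,\qquad
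\varepsilon_t=\fr(\sigma_t-\xi_{t-1}),\qquad
X_t=2S_{t+1}+\xi_{t-1}+\varepsilon_t .
\end{align*}
These variables are measurable with respect to the $\sigma$-field $\mathcal G_t$ generated by $(S_s)_{s\le t+2}$ and $(\xi_s)_{s\le t}$.

\emph{The recursion.} The sum $\xi_{t-1}+\varepsilon_t$ lies in $[0,2)$ and has fractional part $\sigma_t$. So $\lfloor X_{t-1}/2\rfloor=S_t$ and $\fr(X_{t-1})=\sigma_{t-1}\in L_{S_tS_{t+1}}$. Eq.~\ref{eq:m} gives $m(X_{t-1})=2S_{t+1}+\xi_{t-1}$, and hence $X_t=m(X_{t-1})+\varepsilon_t$.

\emph{The innovation is independent of the past.} Given $\mathcal G_{t-1}$, the variable $\sigma_t$ falls into $L_{S_{t+1}j}$ with probability equal to the length of that interval, and it is uniform within it. So $\sigma_t$ is conditionally $U(0,1)$. Since $\xi_{t-1}$ is $\mathcal G_{t-1}$-measurable, $\varepsilon_t$ is $U(0,1)$ and independent of $\mathcal G_{t-1}$.

\emph{The innovations are independent of the chain.} Condition instead on the whole chain and on $(\xi_s)_{s\ge t}$. This fixes $\sigma_t$ and $(\varepsilon_s)_{s>t}$, while $\xi_{t-1}$ remains uniform. So $\varepsilon_t$ is uniform given the chain and $(\varepsilon_s)_{s>t}$. It follows that $\{\varepsilon_t\}$ is i.i.d.\ uniform given $\{S_t\}$. Therefore $Y_t=F^{-1}_{S_t}(\varepsilon_t)$ has the law of the hidden Markov model, and Eq.~\ref{eq:explicit} holds.

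\emph{The copulas.} Given $X_{t-1}$, each of $X_t$ and $Y_t$ has a density. So the pairs $(X_{t-1},X_t)$ and $(X_{t-1},Y_t)$ have Lebesgue densities. Each pair is then absolutely continuous with respect to the product of its margins, so their copulas $C$ and $K$ are absolutely continuous. Let $G$ be the distribution function of $X_t$, and put $W_t=G(X_t)$ and $U_t=F(Y_t)$. Then $X_t=G^{-1}(W_t)$ almost surely. By Eq.~\ref{eq:explicit}, both $W_t$ and $U_t$ are functions of $(\varepsilon_t,W_{t-1})$ that are nondecreasing in $\varepsilon_t$. Since $\varepsilon_t$ is uniform and independent of $W_{t-1}$, these functions agree almost everywhere with the conditional quantile functions of $C$ and $K$. This is Eq.~\ref{eq:model} with $p=q=1$.

Finally, $\{W_t\}$ is a factor of the product of $\{S_t\}$ with an i.i.d.\ sequence, so it is ergodic if $\{S_t\}$ is. \qed

\subsection{Proof of Proposition~\ref{prop:markov}}
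\label{app:markov}

We begin with two facts that are also used for Gaussian processes. A \emph{box} is a product of intervals.

\begin{lemma}
\label{lem:box}
A continuous function $w\ge0$ on an open box can be written as a countable sum $w=\sum_kb_k\one_{D_k}$ with $b_k>0$ and boxes $D_k$.
\end{lemma}

\begin{proof}
Let $w_n(x)$ be the infimum of $w$ over the half-open dyadic cube of side $2^{-n}$ containing $x$, intersected with the domain. Then $w_n\uparrow w$. Each term of $w=w_0+\sum_{n\ge0}(w_{n+1}-w_n)$ is nonnegative and constant on the cubes of one generation.
\end{proof}

Next, let the $S_t$ take countably many values, and let the $e_s$ be probability densities. Suppose that $(S_t,Y_t)_{a\le t\le b}$ has a density of the form
\begin{align}
\prod_{t=a}^{b-1}\phi_t(s_t,s_{t+1})\prod_{t=a}^be_{s_t}(y_t).
\label{eq:factor}
\end{align}
Integrating out the variables at either end preserves this form. So the following two identities hold on $[a,b]$ and on each subinterval:
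\begin{align}
\P(S_{a:b}=s_{a:b},\,Y_a\in A_a,\ldots,Y_b\in A_b)&=\P(S_{a:b}=s_{a:b})\prod_{t=a}^b\int_{A_t}e_{s_t}(y)\,\mathrm{d}y,
\label{eq:hmm1}\\
\P(S_{a:b}=s_{a:b})\,\P(S_{b-1}=s_{b-1})&=\P(S_{a:b-1}=s_{a:b-1})\,\P(S_{b-1:b}=s_{b-1:b}).
\label{eq:hmm2}
\end{align}
If a stationary process $\{(S_t,Y_t)\}$ satisfies both identities for all $a<b$, then $\{Y_t\}$ is a countable hidden Markov model.

To prove the proposition, write the transition density as $\tau=\sum_kb_k\one_{D_k}$. Given $\{Y_t\}$, draw independent labels $\kappa_t$, where $\kappa_t=k$ has probability $b_k\one_{D_k}(Y_{t-p:t})/\tau(Y_{t-p:t})$. Put $S_t=\kappa_{t:t+p}$. If $\tau_0$ is the density of $p$ consecutive observations, then $(Y_{a-p:b+p},\kappa_{a:b+p})$ has density
\begin{align*}
\tau_0(y_{a-p:a-1})\prod_{t=a}^{b+p}b_{k_t}\one_{D_{k_t}}(y_{t-p:t}).
\end{align*}
The indicator of a box is a product over coordinates. So for $a\le t\le b$, the variable $y_t$ enters only through the indicator of an interval determined by $s_t=k_{t:t+p}$. Integrating out $y_{a-p:a-1}$ gives a function of $s_a$, and integrating out $y_{b+1:b+p}$ gives a function of $s_b$. The requirement that $s_t$ and $s_{t+1}$ agree on their common labels involves only neighbours. Hence $(S_t,Y_t)_{a\le t\le b}$ has a density of the form in Eq.~\ref{eq:factor}, with $e_s$ uniform on the interval determined by $s$. Proposition~\ref{prop:hmm} completes the proof. \qed

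\subsection{Proof of Proposition~\ref{prop:gauss}, part a)}
\label{app:gaussa}

We write the Gaussian density as a white noise density times factors that are at least one and involve finitely many coordinates. Each factor is then replaced at random by the constant one or by a multiple of the indicator of a box. Condition (A) ensures that only finitely many boxes involve a given time point, and these boxes form the hidden state.

Let $\mathcal A$ be the class of real functions that have a representation as in (A). Polynomials with the same degree bound can be merged, so any countable family of nonnegative cosine polynomials may be used in such a representation. By the Fej\'er--Riesz theorem, a nonnegative cosine polynomial of degree less than $\ell$ has the form
\begin{align}
P(\omega)=\Bigl|\sum_{j=0}^{\ell-1}\psi(j)e^{\ii j\omega}\Bigr|^2,\qquad\psi\in\R^\ell,\qquad\|\psi\|^2=\int P .
\label{eq:FR}
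\end{align}
In particular $\max P\le\ell\int P$. So the series in (A) converges uniformly, and we may take $f$ continuous. Let $M=\max f$.

\emph{Step 1: $-1/f$ belongs to $\mathcal A$.} Put $f_n=\sum_{\ell\le2^n}P_\ell-c$ and $R_n=f_n-f_{n-1}\ge0$. Then $f_n\uparrow f$ uniformly and $\sum_n2^n\int R_n<\infty$. Choose $n_0$ with $\min f_{n_0}>0$. For $n\ge n_0$, the polynomial $u_n=1-f_n/M$ satisfies $0\le u_n\le\vartheta$, where $\vartheta=1-\min f_{n_0}/M<1$. Expanding $1/f_n$ in a geometric series gives
\begin{align*}
-\frac1f=-\frac1{f_{n_0}}+\sum_{n>n_0}\frac{R_n}{f_{n-1}f_n}
=-\frac1{f_{n_0}}+M^{-2}\sum_{n>n_0}\sum_{j,k\ge0}R_nu_{n-1}^ju_n^k .
\end{align*}
The term $R_nu_{n-1}^ju_n^k$ is a nonnegative cosine polynomial of degree less than $(1+j+k)2^n$, with integral at most $\vartheta^{j+k}\int R_n$. So the triple sum belongs to $\mathcal A$. The function $-1/f_{n_0}$ is smooth and even, so it equals $\sum_{k\ge0}\beta_k\cos(k\omega)$ with $\sum_k(k+1)|\beta_k|<\infty$. It belongs to $\mathcal A$ because $|\beta_k|+\beta_k\cos(k\omega)\ge0$.

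By Eq.~\ref{eq:FR}, there are therefore a constant $c_0>0$ and vectors $\psi_\ell\in\R^\ell$ with
\begin{align}
\frac1{f(\omega)}=c_0-\sum_{\ell\ge1}\Bigl|\sum_{j=0}^{\ell-1}\psi_\ell(j)e^{\ii j\omega}\Bigr|^2,\qquad\sum_{\ell\ge1}\ell\,\|\psi_\ell\|^2<\infty .
\label{eq:precision}
\end{align}

\emph{Step 2: the hidden states.} For an interval $I\subset\Z$ with $\ell$ points, let $\psi_I\in\ell^2(\Z)$ be the translate of $\psi_\ell$ that is supported on $I$. By Lemma~\ref{lem:box},
\begin{align*}
w_\ell(y):=\exp\bigl(\tfrac12\langle\psi_\ell,y\rangle^2\bigr)=1+\sum_{k\ge1}b_{\ell k}\one_{D_{\ell k}}(y),\qquad y\in\R^\ell,
\end{align*}
with boxes $D_{\ell k}$. Given $\{Y_t\}$, attach independent labels $\kappa_I$ to all finite intervals $I$. For $|I|=\ell$, the label is $0$ with probability $1/w_\ell(Y_I)$, and it is $k\ge1$ with probability $b_{\ell k}\one_{D_{\ell k}}(Y_I)/w_\ell(Y_I)$. The covariance operator of $\{Y_t\}$ has norm at most $M$, so
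\begin{align*}
\P(\kappa_I\ne0)\le\tfrac12\E\langle\psi_\ell,Y_I\rangle^2\le\tfrac M2\|\psi_\ell\|^2 .
\end{align*}
Exactly $\ell$ intervals with $\ell$ points contain a given $t$. Hence
\begin{align}
\P\bigl(\kappa_I\ne0\text{ for some }I\ni t\text{ with }|I|>L\bigr)\le\frac M2\sum_{\ell>L}\ell\,\|\psi_\ell\|^2\longrightarrow0\qquad(L\to\infty).
\label{eq:tail}
\end{align}
It follows that
\begin{align*}
S_t=\bigl\{(|I|,\ t-\min I,\ \kappa_I):\ I\ni t,\ \kappa_I\ne0\bigr\}
\end{align*}
is almost surely a finite set of integer triples. So $S_t$ takes countably many values. The process $\{(S_t,Y_t)\}$ is a factor of the product of $\{Y_t\}$ with an i.i.d.\ sequence. It is stationary, and it is ergodic because a Gaussian process with a spectral density is ergodic.

For a state $s$, let $J(s)$ be the intersection, over $(\ell,j,k)\in s$, of the $j$th sides of the boxes $D_{\ell k}$, with sides numbered from $0$. Put $J(\emptyset)=\R$. Let $e_s$ be the $N(0,1/c_0)$ density conditioned on $J(s)$. Since $Y_t\in J(S_t)$ almost surely, states for which $J(s)$ has length zero have probability zero and can be discarded. It remains to verify Eqs.~\ref{eq:hmm1} and~\ref{eq:hmm2}. We do this on a finite time range and then pass to the limit.

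\emph{Step 3: a finite time range.} Consider the operators
\begin{align*}
Q=c_0\,\mathrm{Id}-\sum_I\psi_I\psi_I^\top,\qquad
Q_N=c_0\,\mathrm{Id}-\sum_{I\subset[-N,N]}\psi_I\psi_I^\top
\end{align*}
on $\ell^2(\Z)$. By Eq.~\ref{eq:precision}, $Q$ is the convolution operator with symbol $1/f$. So $Q^{-1}$ is the covariance operator of $\{Y_t\}$, and $Q_N\ge Q\ge M^{-1}\mathrm{Id}$.

The operator $Q_N$ does not couple $[-N,N]$ to its complement. Let $(Y^N_t)_{|t|\le N}$ be centred Gaussian with covariances given by $Q_N^{-1}$. Its density is proportional to $\prod_te^{-c_0y_t^2/2}\prod_{I\subset[-N,N]}w_{|I|}(y_I)$. Label the intervals $I\subset[-N,N]$ by the rule of Step~2, give all other intervals the label $0$, and define $S^N_t$ accordingly. The factors $w_{|I|}$ cancel in the joint density of observations and labels, which is proportional to
\begin{align*}
\prod_{t=-N}^Ne^{-c_0y_t^2/2}\prod_{I:\,k_I\ne0}b_{|I|k_I}\one_{D_{|I|k_I}}(y_I)
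=\prod_{t=-N}^N\Bigl(e^{-c_0y_t^2/2}\,\one_{J(s_t)}(y_t)\prod_{(\ell,0,k)\in s_t}b_{\ell k}\Bigr).
\end{align*}
Label configurations correspond bijectively to the sequences $s_{-N:N}$ that satisfy two constraints.
\begin{itemize}
\item Each $s_t$ lists only intervals inside $[-N,N]$ that contain $t$, and lists each of them at most once.
\item For $0\le j<\ell-1$, we have $(\ell,j,k)\in s_t$ if and only if $(\ell,j+1,k)\in s_{t+1}$.
\end{itemize}
These constraints involve single states or neighbouring states. So the density of $(S_t^N,Y_t^N)_{|t|\le N}$ has the form in Eq.~\ref{eq:factor}, with densities $e_s$ that do not depend on $N$. Hence Eqs.~\ref{eq:hmm1} and~\ref{eq:hmm2} hold for this process.

\emph{Step 4: the limit.} The operators $Q_N$ decrease to $Q$, so they converge strongly. Since $Q^{-1}-Q_N^{-1}=Q_N^{-1}(Q_N-Q)Q^{-1}$ and $\|Q_N^{-1}\|\le M$, the inverses converge strongly as well. Fix $a<b$ and $L$. The covariance matrix of $Y^N_{a-L:b+L}$ converges to that of $Y_{a-L:b+L}$, which is nonsingular. So the laws converge in total variation. This remains true after adding the labels of the intervals with at most $L$ points that meet $[a,b]$, because for large $N$ these labels are drawn by the same rule.

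Eq.~\ref{eq:tail} also holds for every $N$, again because $\|Q_N^{-1}\|\le M$. Letting first $N\to\infty$ and then $L\to\infty$ shows that $(S^N_t,Y^N_t)_{a\le t\le b}$ converges in total variation to $(S_t,Y_t)_{a\le t\le b}$. Eqs.~\ref{eq:hmm1} and~\ref{eq:hmm2} pass to the limit. So $\{Y_t\}$ is a countable hidden Markov model with an ergodic chain, and Proposition~\ref{prop:hmm} applies. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}, part b)}
\label{app:gaussb}

Condition (A) allows only a constant to be subtracted. The following lemma moves the negative part of a polynomial to lower and lower degrees until only a constant is left.

\begin{lemma}
\label{lem:onesided}
Let $\varphi$ be a real cosine polynomial of degree at most $N=2^n$. Then $\varphi=\sum_{j=1}^{n+1}R_j-c$ with a constant $c$ and cosine polynomials $R_j\ge0$ of degree less than $2^j$, where
\begin{align*}
\sum_{j=1}^{n+1}2^j\int R_j\le\min\bigl\{10N\|\varphi\|_2,\ 6(n+1)N\|\varphi\|_1\bigr\}.
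\end{align*}
\end{lemma}

\begin{proof}
Define the symbol of a real symmetric matrix $A$ as the cosine polynomial $\sum_{s,t}A_{st}e^{\ii(s-t)\omega}$. Its integral is $\tr A$, and it is nonnegative if $A$ is positive semidefinite.

Let $T_d=(\hat\varphi(s-t))_{0\le s,t<d}$ be the Toeplitz matrix of Fourier coefficients of $\varphi$. It is the integral of $\varphi(\omega)$ times a rank one matrix of trace norm $d$, so $\ntr{T_d}\le d\|\varphi\|_1$. Start from the $2N\times2N$ matrix
\begin{align*}
A_{n+1}=N^{-1}\bigl(T_{2N}-(T_N\oplus0)\bigr).
\end{align*}
For $|k|\le N$, its $k$th diagonal consists of $N$ entries $\hat\varphi(k)/N$ and zeros. So its symbol is $\varphi$, and
\begin{align*}
\nF{A_{n+1}}=N^{-1/2}\|\varphi\|_2,\qquad\ntr{A_{n+1}}\le3\|\varphi\|_1 .
\end{align*}

Suppose that $A_j$ is symmetric and block diagonal with blocks of size $2^j$, where $j\ge1$. Write $A_j=\Delta_j+O_j$, where $\Delta_j$ consists of the diagonal blocks of size $2^{j-1}$. The blocks of $O_j$ have the form $\bigl(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\bigr)$. So $O_j^2$, and hence $|O_j|=(O_j^2)^{1/2}$, is block diagonal with blocks of size $2^{j-1}$. Put
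\begin{align*}
A_{j-1}=\Delta_j-|O_j|,\qquad\text{so that}\qquad A_j-A_{j-1}=O_j+|O_j|\ge0 .
\end{align*}
Let $R_j$ be the symbol of $O_j+|O_j|$. It is nonnegative, has degree less than $2^j$, and has integral $\ntr{O_j}$. The last matrix $A_0$ is diagonal, so its symbol is constant. This gives the decomposition of $\varphi$.

For the first bound, note that $\nF{A_j}^2=\nF{\Delta_j}^2+\nF{O_j}^2$. Hence $\nF{A_{j-1}}\le\nF{\Delta_j}+\nF{O_j}\le\sqrt2\,\nF{A_j}$, and
\begin{align*}
2^j\int R_j\le2^j\sqrt{2N}\,\nF{A_j}\le2^j\sqrt2\;2^{(n+1-j)/2}\|\varphi\|_2=2\sqrt N\,2^{j/2}\|\varphi\|_2 .
\end{align*}
The sum over $j\le n+1$ is at most $2\sqrt2\,(1-2^{-1/2})^{-1}N\|\varphi\|_2\le10N\|\varphi\|_2$.

For the second bound, let $V$ be the diagonal matrix whose entries alternate between $1$ and $-1$ in runs of length $2^{j-1}$. Then $\Delta_j$ and $O_j$ equal $(A_j\pm VA_jV)/2$, so both have trace norm at most $\ntr{A_j}$. Hence $\ntr{A_{j-1}}\le2\ntr{A_j}$, and $2^j\int R_j\le2^{n+1}\ntr{A_{n+1}}\le6N\|\varphi\|_1$ for each $j$.
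\end{proof}

We apply the lemma to each term of a series $f=\varphi_{-1}+\sum_{n\ge0}\varphi_n$, where $\varphi_n$ has degree at most $2^{n+1}$. If the bounds from the lemma are summable, then so are the constants $c=\sum_j\int R_j-\int\varphi_n$, and (A) follows.

Under (B), take $\varphi_{-1}=1$ and $\varphi_n=2\sum_{2^n\le k<2^{n+1}}r(k)\cos(k\omega)$. Then $\sum_{n\ge0}2^n\|\varphi_n\|_2=\sqrt2\,\Sigma(r)$, so the first bound is summable.

Under (C), let $\pi_n$ be a best $L^1$ approximation of $f$ by cosine polynomials of degree at most $2^n$. Take $\varphi_{-1}=\pi_0$ and $\varphi_n=\pi_{n+1}-\pi_n$, so that $\|\varphi_n\|_1\le2E_{2^n}(f)$ for $n\ge0$. Since $E_N(f)$ is nonincreasing, (C) gives $\sum_nn2^nE_{2^n}(f)<\infty$. So the second bound is summable.

Under (D) the lemma is not needed. The second differences $d_\ell=r(\ell+1)-2r(\ell)+r(\ell-1)$ are nonnegative, and $r(k)=\sum_{\ell\ge1}d_\ell(\ell-|k|)_+$. So $f=\sum_\ell P_\ell$ with $P_\ell=d_\ell|\sum_{j=0}^{\ell-1}e^{\ii j\omega}|^2$, and $\sum_\ell\ell\int P_\ell=\sum_\ell\ell^2d_\ell=\sum_{k\in\Z}r(k)<\infty$. \qed

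\subsection{Proof of Proposition~\ref{prop:trace}}
\label{app:trace}

We first bound the weight of an independent component in a Gaussian law. Then we show that Eq.~\ref{eq:model} always produces such a component.

\begin{lemma}
\label{lem:PL}
Let $\gamma$ be a nonsingular centred Gaussian law on $\R^N\times\R^N$ with canonical correlations $\rho_1,\ldots,\rho_N\in[0,1)$. If $\gamma\ge\delta\,\mu\otimes\nu$ for probability measures $\mu,\nu$ and some $\delta>0$, then
\begin{align*}
\sum_{i=1}^N\rho_i\le\frac12\sum_{i=1}^N\log\frac{1+\rho_i}{1-\rho_i}\le\log\frac1\delta .
\end{align*}
\end{lemma}

\begin{proof}
The first inequality is elementary. For the second, apply an invertible linear map to each factor so that $\gamma$ has density
\begin{align*}
\gamma(x,y)=\prod_{i=1}^N\frac1{2\pi\sqrt{1-\rho_i^2}}\exp\Bigl(-\frac{(x_i+y_i)^2}{4(1+\rho_i)}-\frac{(x_i-y_i)^2}{4(1-\rho_i)}\Bigr).
\end{align*}
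The measures $\delta\mu$ and $\delta\nu$ are dominated by the margins of $\gamma$, so $\mu$ and $\nu$ have densities $u$ and $v$. Set these to zero outside their Lebesgue points. Since the density of $\gamma$ is continuous, $\delta u(x)v(y)\le\gamma(x,y)$ then holds for all $x,y$. Replacing $y$ by $-y$ and dropping one term in the exponent gives
\begin{align*}
\sqrt{u(x)v(-y)}\le w\Bigl(\frac{x+y}2\Bigr),\qquad
w(z)=\delta^{-1/2}\prod_{i=1}^N\frac{\exp\bigl(-z_i^2/(2-2\rho_i)\bigr)}{\sqrt{2\pi}\,(1-\rho_i^2)^{1/4}} .
\end{align*}
The Pr\'ekopa--Leindler inequality \citep[Theorem~7.1]{gardner2002} states that, for nonnegative integrable functions on $\R^N$, such a pointwise bound implies $\int w\ge(\int u\int v)^{1/2}$ with respect to Lebesgue measure. Thus
\begin{align*}
1\le\int_{\R^N}w(z)\,\mathrm{d}z=\delta^{-1/2}\prod_{i=1}^N\Bigl(\frac{1-\rho_i}{1+\rho_i}\Bigr)^{1/4},
\end{align*}
which is the second inequality.
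\end{proof}

\emph{Step 1: a chain of order one.} We may take $Y_t=\Phi^{-1}(U_t)$. Since $C$ is absolutely continuous, $\varepsilon_t$ is almost surely the conditional distribution function of $W_t$ given $W_{t-p:t-1}$, evaluated at $W_t$. Consequently,
\begin{align}
Y_t\text{ is a function of }W_{t-p-q+1:t}.
\label{eq:window}
\end{align}
The blocks $Z_k=W_{(k-1)p+1:kp}$ form a stationary Markov chain on $(0,1)^p$. Let $\lambda$ be the law of $Z_0$. The pair $(Z_0,Z_1)$ has a Lebesgue density, and hence a density $\tau$ with respect to $\lambda\otimes\lambda$. By the Markov property, the joint law of $(Z_k)_{k\le0}$ and $(Z_k)_{k\ge2}$ has density
\begin{align*}
\tau_2(z_0,z_2)=\int\tau(z_0,z_1)\tau(z_1,z_2)\,\lambda(\mathrm{d}z_1)
\end{align*}
with respect to the product of their laws.

\emph{Step 2: an independent component.} For $\eta>0$, let $\Gamma(z_0)=\{z_1:\tau(z_0,z_1)\ge\eta\}$ and $\Gamma'(z_2)=\{z_1:\tau(z_1,z_2)\ge\eta\}$. Choose $\eta$ so small that the triples $(z_0,z_1,z_2)$ with $z_1\in\Gamma(z_0)\cap\Gamma'(z_2)$ have positive $\lambda^{\otimes3}$-measure. By martingale convergence, for almost every such triple, all sufficiently small dyadic cubes $D\ni z_1$ satisfy $\lambda(D)>0$ and
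\begin{align*}
\lambda(\Gamma(z_0)\cap D)\ge\tfrac34\lambda(D),\qquad\lambda(\Gamma'(z_2)\cap D)\ge\tfrac34\lambda(D).
\end{align*}
There are countably many cubes. So for one cube $D$ with $\lambda(D)>0$, the set $A$ of all $z_0$ satisfying the first inequality and the set $A'$ of all $z_2$ satisfying the second both have positive measure. On $A\times A'$ we have $\tau_2\ge\eta^2\lambda(D)/2$. Hence the joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge p+1}$ dominates $\delta$ times a product of probability measures, where $\delta=\eta^2\lambda(D)\lambda(A)\lambda(A')/2>0$.

\emph{Step 3: the Hankel matrix.} Let $d=2p+q$. By Eq.~\ref{eq:window}, the vectors $(Y_{-i})_{0\le i<N}$ and $(Y_{d+j})_{0\le j<N}$ are functions of $(W_t)_{t\le0}$ and $(W_t)_{t\ge p+1}$, respectively. Their joint law therefore dominates $\delta$ times a product of probability measures, with the same $\delta$ for all $N$. This law is nonsingular because $\{Y_t\}$ has a spectral density. By Lemma~\ref{lem:PL}, the canonical correlations sum to at most $\log(1/\delta)$.

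Both vectors have the same Toeplitz covariance matrix $T$, and $\|T\|\le\|f\|_\infty$. Their cross-covariance matrix is $T^{1/2}RT^{1/2}$, where the singular values of $R$ are the canonical correlations. Therefore
\begin{align*}
\ntr{(r(d+i+j))_{0\le i,j<N}}\le\|f\|_\infty\log(1/\delta)\qquad\text{for all }N .
\end{align*}
So $(r(d+i+j))_{i,j\ge0}$ is of trace class. The matrix $H$ is obtained from it by adding $d$ square summable rows, and is of trace class too. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

Part a) follows from Proposition~\ref{prop:gauss}. For nonincreasing $a_k$, the $n$th term of $\Sigma(a)$ lies between $2^{3n/2}a_{2^{n+1}}$ and $2^{3n/2}a_{2^n}$, which gives the final assertion.

For part b), we use an elementary lower bound for $\ntr H$, which is a version of one direction of Peller's theorem. For $n\ge2$, let $H_n$ be the submatrix of $H$ with rows $2^{n-2}\le i<2^{n-1}$ and columns $2^{n-1}\le j<2^{n+1}$. Put
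\begin{align}
G_n(\omega)=\sum_{i,j}(H_n)_{ij}\,e^{\ii(i+j)\omega}.
\label{eq:Gn}
\end{align}
For $2^n\le k<2^{n+1}$, every row of $H_n$ contains one position with $i+j=k$. So the $k$th coefficient of $G_n$ is $2^{n-2}r(k)$.

For a rank one matrix $xy^\top$, the sum in Eq.~\ref{eq:Gn} is a product of two polynomials with $L^2$ norms $\|x\|$ and $\|y\|$. The singular value decomposition and the Cauchy--Schwarz inequality thus give $\|G_n\|_1\le\ntr{H_n}$. The submatrices with even $n$ have disjoint rows and disjoint columns, and so do those with odd $n$. Therefore
\begin{align}
\sum_{n\ge2}\|G_n\|_1\le\sum_{n\ge2}\ntr{H_n}\le2\ntr H .
\label{eq:pinch}
\end{align}

Now let $r(k)=s_ka_k$. The norms $\|G_n\|_2$ do not depend on the signs, and $\Sigma(a)=\infty$ implies that $\beta_N=\sum_{n=2}^N\|G_n\|_2\to\infty$. For each $\omega$, we have $\E|G_n(\omega)|^2=\|G_n\|_2^2$ and $\E|G_n(\omega)|^4\le3\|G_n\|_2^4$. H\"older's inequality gives $\E\|G_n\|_1\ge\|G_n\|_2/\sqrt3$. The random sum $\Theta_N=\sum_{n=2}^N\|G_n\|_1$ therefore satisfies $\Theta_N\le\beta_N$ and $\E\Theta_N\ge\beta_N/\sqrt3$. It follows that
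\begin{align*}
\P(\Theta_N\ge\beta_N/2)\ge2/\sqrt3-1>0\qquad\text{for all }N .
\end{align*}
So $\sum_n\|G_n\|_1=\infty$ with positive probability. Each sign affects only finitely many $G_n$, so this probability is one by Kolmogorov's zero--one law. By Eq.~\ref{eq:pinch}, $H$ is almost surely not of trace class, and Proposition~\ref{prop:trace} applies. \qed

\subsection{Proof of Proposition~\ref{prop:role}}
\label{app:role}

a) Let $\{U_t\}$ be stationary with uniform margins, and let $b_i(u)$ be the $i$th binary digit of $u$. Put
\begin{align*}
X_t=\sum_{j\ge0}\sum_{i\ge1}b_i(U_{t-j})\,3^{-2^j(2i-1)} .
\end{align*}
The ternary digits of $X_t$ determine $(U_s)_{s\le t}$, so $\{X_t\}$ is a stationary Markov process with a continuous marginal distribution. Moreover, $X_t$ is an increasing function of $U_t$ plus a function of $X_{t-1}$. The randomized conditional probability integral transform writes $U_t$ as a function of $(\varepsilon_t,X_{t-1})$ that is nondecreasing in $\varepsilon_t$, where $\varepsilon_t$ is uniform and independent of the past. The same then holds for $X_t$. Transforming $X_t$ to a uniform margin gives Eq.~\ref{eq:model}.

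For b) and c), we use the notation of Appendix~\ref{app:trace}. The joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge1}$ has density $\tau(z_0,z_1)$ with respect to the product of their laws. Under the product law, a continuously distributed function of the first sequence equals a given function of the second with probability zero. Hence no continuously distributed variable is both a function of $(W_t)_{t\le0}$ and a function of $(W_t)_{t\ge1}$.

b) The polynomial $(1-z)^d$ has no zeros in the open unit disc, so the closed linear span of $(Y_t)_{t\le0}$ contains $\eta_0$. By time reversal, so does the closed linear span of $(Y_t)_{t\ge d}$. If the process were recovered with $p+q\le d$, Eq.~\ref{eq:window} would make $\eta_0$ a function of $(W_t)_{t\le0}$ and also of $(W_t)_{t\ge1}$. This is impossible.

c) Let $Y_t=\sum_{j\ge0}\theta_j\eta_{t-j}$ be the Wold representation, and let $\hat Y_t(k)=\E(Y_{t+k}\mid Y_s,\,s\le t)$. Future observations are functions of $W_t$ and of later innovations, and $W_t$ is known from the observed past. So $\hat Y_t(k)$ is a function of $W_t$ for $k\ge1$. Since $\hat Y_1(k)=\hat Y_0(k+1)+\theta_k\eta_1$, we have for $j,k\ge1$
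\begin{align*}
\theta_j\hat Y_1(k)-\theta_k\hat Y_1(j)=\theta_j\hat Y_0(k+1)-\theta_k\hat Y_0(j+1).
\end{align*}
This centred Gaussian variable is a function of $W_1$ and also of $W_0$, so it vanishes. Its coefficient of $\eta_0$ is $\theta_j\theta_{k+1}-\theta_k\theta_{j+1}$. Hence there is a $\phi$ with $\theta_{k+1}=\phi\,\theta_k$ for all $k\ge1$, and $\{Y_t\}$ is an ARMA$(1,1)$ process. \qed

\end{document}
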